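# Primal Averaging Extends Anchor Acceleration Beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SODA template averages on both sides of a mirror map: momentum averages gradients, and weight decay averages iterates. In Euclidean space either step can reproduce Halpern's anchoring, which accelerates monotone problems. We show that the two steps separate in other geometries. With primal averaging, the last iterate of SODA has an $O(1/n)$ gap for every monotone Lipschitz operator and every strongly convex regularizer, using one operator call per step. With dual averaging alone, the best anytime rate for bounded nonnegative weights and the entropy is $n^{-1/2}$ up to logarithms, already on $2\times3$ matrix games. As a consequence, we obtain uncoupled dynamics with an $O(\log d/n)$ last-iterate rate in nonlinear monotone games with $d$ actions per player.

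## 1 Introduction

First-order methods for monotone variational inequalities have been improved in two separate ways. One is *geometry*. Mirror-prox and dual extrapolation (Nemirovski, 2004; Nesterov, 2007) work in any norm, but their $O(1/n)$ rate concerns a weak gap at an averaged point. The other is *anchoring*. Pulling each iterate toward the initialization with weight about $1/k$ (Halpern, 1967) gives an $O(1/n)$ rate for a stronger measure at the last iterate (Diakonikolas, 2020; Yoon and Ryu, 2021), but the proofs rely on an inner product.

The SODA template of Pethick et al. (2026) suggests how to combine them. Although designed for minimization, its wrapper shrinks the weights toward the initialization by $1/(k+2)$, which is Halpern's schedule. The template also contains a mirror map, with one averaging step before it and another after it. In Euclidean space the two steps are interchangeable, so SODA contains two candidate non-Euclidean Halpern iterations. We ask:

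<p align="center"><i>On which side of the mirror map does averaging accelerate?</i></p>

**Table 1.** Guarantees for Lipschitz operators.

| Method | Geometry | Problem | Guarantee |
|---|---|---|---|
| Nemirovski (2004) | any | monotone | $O(1/n)$, weak gap of an average |
| Cai and Zheng (2023) | Euclidean | monotone | $O(1/n)$, last iterate |
| Cen et al. (2021) | entropy | matrix games | $O(\log n/n)$, known horizon |
| Cai et al. (2025) | entropy | zero-sum polymatrix games | $O(1/n)$, last iterate |
| Dual averaging (Theorem 4.6) | entropy | matrix games | best anytime exponent $1/2$ |
| Primal averaging (Theorem 4.3) | any | monotone | $O(1/n)$, last iterate |

**Contributions.**

1. *Acceleration in any geometry:* SODA with primal averaging has an anytime $O(1/n)$ last-iterate rate, with the same dependence on the geometry as mirror-prox.
2. *A conversion:* The proof bounds the gap of the last iterate by a regret. This extends a reduction of Cai et al. (2025) for linear utilities to all monotone operators.
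3. *A polynomial separation:* No predetermined bounded nonnegative weighting of past gradients matches this rate. We determine the best exponent, and show that the dual Halpern iteration has no uniform rate.
4. *Selection:* With decay $2/(k+2)$, the iterates converge to the solution that minimizes the regularizer. With decay $1/(k+1)$ this can fail.

**Limitations.** We assume exact operator values, and our results do not cover the pure linear minimization oracle of Muon and Lion. We report no experiments.

## 2 Preliminaries

Let $\mathcal X$ be a closed convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Given an operator $F$ on $\mathcal X$, we seek a point of
$$\mathcal S=\{x\in\mathcal X:\ \langle F(x),x-u\rangle\le0\ \text{ for all }u\in\mathcal X\}.$$

**Gap.** For bounded $\mathcal X$ we use
$$\operatorname{Gap}(x)=\max_{u\in\mathcal X}\langle F(x),x-u\rangle .$$
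In a game where each loss is convex in the player's own strategy, this bounds the total gain from unilateral deviations. In a matrix game it is the duality gap. The *weak* gap has $F(u)$ in place of $F(x)$, and the standard conversion from it to $\operatorname{Gap}$ costs a square root.

**Regularizers.** Let $h$ be lower semicontinuous, finite on $\mathcal X$, and $\mu$-strongly convex with respect to $\|\cdot\|$. We normalize $\min h=0$ and write
$$\nabla h^*(\theta)=\arg\max_{x\in\mathcal X}\{\langle\theta,x\rangle-h(x)\},\qquad z^0=\nabla h^*(0).$$
We use two examples.

- *Squared norms.* For the $\ell_p$ or Schatten-$p$ norm with $1<p\le2$, the function $h(x)=\frac12\|x-z^0\|^2$ has $\mu=p-1$ (Ball et al., 1994).
- *Entropy.* On a product of simplices with $\|x\|^2=\sum_i\|x_i\|_1^2$, the sum of the KL divergences to the uniform distributions has $\mu=1$. Here $\nabla h^*$ is a softmax in each block.

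## 3 Method

With $F$ in place of the gradient, SODA reads
$$
\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kF(y^k),\\
\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kF(y^k),\\
z^{k+1}&=\nabla h^*(-\gamma_k\bar m^{k+1}),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1},\\
y^{k+1}&=(1-\bar\lambda_k)x^{k+1}+\bar\lambda_kz^{k+1},
\end{aligned}\tag{SODA}
$$
starting from $m^0=0$ and $x^0=y^0=z^0$.

### 3.1 Special Cases

**Primal averaging.** Turn off momentum by taking $\alpha_k=1$. For $c\in\{1,2\}$ and $\eta>0$, choose
$$\lambda_k=\frac{c}{k+c},\qquad\gamma_k=\frac{\eta}{\lambda_k},\qquad\bar\lambda_k=\lambda_{k+1}.$$
This gives
$$
\begin{aligned}
y^k&=(1-\lambda_k)x^k+\lambda_kz^k,\\
z^{k+1}&=\nabla h^*(-\gamma_kF(y^k)),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1}.
\end{aligned}\tag{PA}
$$
For $c=1$, the sequences $\lambda_k$ and $\gamma_k$ are those of the SODA wrapper, shifted by one index.

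**Dual averaging.** Turning off weight decay, by taking $\lambda_k=1$, leaves a method of the form
$$x^k=\nabla h^*\Big(-\sum_{j<k}w_{k,j}F(x^j)\Big).\tag{DA}$$
We call (DA) a *dual method* if the weights are fixed in advance and lie in $[0,\bar\eta]$ for some $\bar\eta<\infty$. Every queried point counts as an iterate.

For the entropy, this class includes mirror descent, optimistic multiplicative weights and mirror-prox with bounded stepsizes. It also includes their variants with anchored logits, a decaying entropic penalty, or several momentum buffers.

**The Euclidean coincidence.** Let $h=\frac12\|\cdot-z^0\|_2^2$ on the whole space. For $c=1$ and $k\ge1$, (PA) becomes
$$x^{k+1}=\tfrac1{k+1}z^0+\tfrac k{k+1}x^k-\eta F(y^k),$$
$$y^k=z^0-\frac{\eta}{k+1}\Big(\sum_{j<k}(j+1)F(y^j)+kF(y^{k-1})\Big).$$
The first line is an anchored iteration. The second shows that its queries form a dual method with $\bar\eta=2\eta$.

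### 3.2 Related Work

**Anchoring.** Euclidean $O(1/n)$ rates are known with two calls per step (Yoon and Ryu, 2021; Lee and Kim, 2021), with one call (Tran-Dinh and Luo, 2021), and with constraints (Cai and Zheng, 2023). Chen (2026) and Sohrabi et al. (2026) give recent variants. Sabach and Shtern (2017) analyze Halpern-type iterations for nonexpansive maps, a class whose correspondence with monotone operators needs an inner product. Kohsaka and Takahashi (2004) anchor in the dual of a Banach space and prove asymptotic convergence.

**Iterate averaging.** Querying at the running average goes back, for minimization, to Nesterov and Shikhman (2015) and Cutkosky (2019). The closest work to our upper bound is Cai et al. (2025). Their players play running averages and use linearity of the utilities to recover the feedback at the unaveraged points. We use the same differences of feedback, and show that monotonicity can replace linearity. For affine $F$ and $c=1$, (PA) is the running average of optimistic dual averaging (Rakhlin and Sridharan, 2013), so the new content of our rate is the nonlinear case.

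In continuous time, gap functions are Lyapunov functions for best-response dynamics in monotone games (Hofbauer and Sandholm, 2009). Harks (2026) proves rates for unregularized Frank–Wolfe steps on polytopes under a coercivity condition.

**Gradient averaging.** Optimistic multiplicative weights converges asymptotically (Orabona, 2026) but has no uniform last-iterate rate (Cai et al., 2024). The latter work traces the failure to stale gradients that make a player overshoot. Our lower bound uses this mechanism and also covers methods that forget old gradients, at any speed.

## 4 Analysis

**Assumption 4.1 (Monotone).** $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in\mathcal X$.

**Assumption 4.2 (Lipschitz).** $\|F(x)-F(x')\|_*\le L\|x-x'\|$ for all $x,x'\in\mathcal X$.

All proofs are in the appendix.

**Theorem 4.3 (Primal averaging accelerates).** *Under Assumptions 4.1 and 4.2, run (PA) with $\eta\le\mu/((1+c)L)$.*

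*(i) For all $n\ge1$ and $u\in\mathcal X$,*
$$\langle F(x^n),x^n-u\rangle\le\frac{c\,h(u)}{\eta(n+c-1)}.$$

*(ii) If $c=2$ and $\mathcal S\neq\emptyset$, then $x^n$ converges to the minimizer of $h$ over $\mathcal S$.*

The next two corollaries take $c=1$ and $\eta=\mu/(2L)$.

**Corollary 4.4 (Small residuals).** *Let $\mathcal X$ be the whole space, let $h=\frac12\|\cdot-z^0\|^2$ be $\mu$-strongly convex, and let $x^\star\in\mathcal S$. Then*
$$\|F(x^n)\|_*\le\frac{4L\|x^\star-z^0\|}{\mu n}.$$

The order $1/n$ is already unimprovable in Euclidean space (Yoon and Ryu, 2021).

**Corollary 4.5 (Monotone games).** *Let $\mathcal X$ be a product of $N$ simplices with $d$ actions each, let $h$ be the entropy, and suppose $\|F\|_*\le G$. Then*
$$\operatorname{Gap}(x^n)\le\frac{2LN\log d}{n},\qquad
\operatorname{Gap}(y^{n-1})\le\frac{2LN\log d+4LN+2G\sqrt N}{n}.$$

Player $i$ plays $y_i^k$ and needs only its own block of $F(y^k)$. The dynamics are therefore uncoupled, and the second bound applies to the strategies actually played.

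For a dual method with the entropy, let $\mathcal E_k$ be the supremum of $\operatorname{Gap}(x^k)$ over all $2\times3$ zero-sum matrix games with entries in $[-3,3]$. Write $\Gamma_k=\sum_{j<k}w_{k,j}$ for the total weight.

**Theorem 4.6 (Dual averaging does not accelerate).** *Let $\Lambda=\max\{30\bar\eta,4\}$.*

*(i) Every dual method satisfies*
$$\mathcal E_k\ge\frac1{5\Lambda\sqrt{k\log k}}\quad\text{for infinitely many }k.$$

*(ii) If $\liminf_k\Gamma_k/k>0$, then $\limsup_k\mathcal E_k>0$.*

*(iii) Some dual method has $\mathcal E_k=O(k^{-1/2}\log^{3/2}k)$.*

Part (ii) applies to the weights in the Euclidean coincidence above, for which $\Gamma_k\sim\eta k/2$. The weights that give the optimal Euclidean rate thus give no uniform rate with the entropy.

**Consequences for practice.** A small $\Gamma_k$ leaves a bias of order $1/\Gamma_k$. A large $\Gamma_k$ requires old gradients, and the resulting delay causes an overshoot of order $\Gamma_k/k$. Primal averaging avoids this tradeoff. It puts a weight of order $k$ on the newest gradient and damps the result after the mirror map.

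**Limitations.** Theorem 4.6 concerns guarantees that hold at every iteration, and the hard game depends on $k$. For a single known horizon, a dual method attains $O(\log n/n)$ on matrix games (Cen et al., 2021). The theorem does not cover signed, unbounded or adaptive weights.

## 5 Conclusion

For monotone problems, the equivalence of momentum and weight decay in SODA breaks down outside Euclidean space, and weight decay is the step that carries anchor acceleration. It remains to extend the rate to stochastic feedback and to decide whether signed weights can beat the exponent $1/2$.

## Appendix A: Primal averaging

We begin with a form of the classical optimistic regret bound (Rakhlin and Sridharan, 2013), followed by the conversion from regret to the gap.

**Lemma A.1 (Regret).** *Let $\ell^0,\dots,\ell^n$ and $e^0,\dots,e^n$ be dual vectors, and put $\Theta^k=\sum_{i\le k}\ell^i$. Let $\beta_0,\dots,\beta_n>0$ and $\beta_{-1}=0$. Suppose $z^k$ minimizes $\langle\Theta^k-e^k,\cdot\rangle+\beta_kh$ over $\mathcal X$. For $u\in\mathcal X$, put $\Delta_k=\|z^k-z^{k-1}\|$ for $1\le k\le n$, and $\Delta_{n+1}=\|u-z^n\|$. Then*
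$$
\sum_{k=0}^n\langle\ell^k,z^k-u\rangle\le\beta_nh(u)-\sum_{k=0}^n(\beta_k-\beta_{k-1})h(z^k)
+\sum_{k=0}^n\Big(\|e^k\|_*\Delta_{k+1}-\frac{\mu\beta_k}2\Delta_{k+1}^2\Big).
$$

*Proof.* Let $\phi_k=\langle\Theta^k,\cdot\rangle+\beta_kh$ and $\phi_{-1}=0$. Within this proof, write $z^{n+1}=u$. Strong convexity and the minimality of $z^k$ give
$$\phi_k(z^{k+1})-\phi_k(z^k)\ge\langle e^k,z^{k+1}-z^k\rangle+\tfrac{\mu\beta_k}2\Delta_{k+1}^2.$$
Moreover,
$$\phi_k(z^k)-\phi_{k-1}(z^k)=\langle\ell^k,z^k\rangle+(\beta_k-\beta_{k-1})h(z^k).$$
Sum both relations over $k=0,\dots,n$. The left sides telescope to $\phi_n(u)$, and rearranging proves the claim. ∎

**Lemma A.2 (Regret bounds the last gap).** *Let $a_0\ge0$, let $a_k>0$ for $k\ge1$, and put $A_k=\sum_{i\le k}a_i$. For arbitrary $z^k\in\mathcal X$, define $x^0=z^0$ and $A_kx^k=A_{k-1}x^{k-1}+a_kz^k$. Set*
$$\ell^0=A_0F(x^0),\qquad\ell^k=A_kF(x^k)-A_{k-1}F(x^{k-1}).$$
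*Then, for every $u$,*
$$A_n\langle F(x^n),x^n-u\rangle=\sum_{k=0}^n\langle\ell^k,z^k-u\rangle-\sum_{k=1}^nM_k,$$
*where*
$$M_k=\frac{A_kA_{k-1}}{a_k}\langle F(x^k)-F(x^{k-1}),x^k-x^{k-1}\rangle.$$
*Under Assumption 4.1, every $M_k$ is nonnegative.*

*Proof.* For $k\ge1$,
$$z^k-x^k=\tfrac{A_{k-1}}{a_k}(x^k-x^{k-1}),\qquad z^k-x^{k-1}=\tfrac{A_k}{a_k}(x^k-x^{k-1}).$$
Hence
$$M_k=A_k\langle F(x^k),z^k-x^k\rangle-A_{k-1}\langle F(x^{k-1}),z^k-x^{k-1}\rangle,$$
and therefore
$$\langle\ell^k,z^k-u\rangle-M_k=A_k\langle F(x^k),x^k-u\rangle-A_{k-1}\langle F(x^{k-1}),x^{k-1}-u\rangle.$$
Sum over $k$ and add the term $k=0$. ∎

**Proof of Theorem 4.3(i).** Take $a_0=0$ and $a_k=k^{c-1}$ for $k\ge1$. Then $\lambda_{k-1}=a_k/A_k$, so the points $x^k$ of Lemma A.2 are those of (PA), and $\Theta^k=A_kF(x^k)$.

Put $\beta_0=1/\eta$ and $\beta_k=a_k/\eta$ for $k\ge1$. Since $\gamma_{k-1}=A_k/\beta_k$, Lemma A.1 applies with
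$$e^0=0,\qquad e^k=A_k\big(F(x^k)-F(y^{k-1})\big).$$
By (PA), $x^k-y^{k-1}=\lambda_{k-1}(z^k-z^{k-1})$. Thus $\|e^k\|_*\le La_k\Delta_k$, and
$$\sum_{k=0}^n\|e^k\|_*\Delta_{k+1}\le\frac L2\sum_{k=0}^{n-1}(a_k+a_{k+1})\Delta_{k+1}^2+\frac{La_n}2\Delta_{n+1}^2.$$
We have $a_k+a_{k+1}\le(1+c)\eta\beta_k$ for all $k\ge0$. The stepsize condition therefore gives $L(a_k+a_{k+1})\le\mu\beta_k$ and $La_n\le\mu\beta_n/2$. Combining the two lemmas, using $h(z^0)=0$, and dividing by $\beta_n$, we obtain
$$\gamma_{n-1}\langle F(x^n),x^n-u\rangle+\frac\mu4\|u-z^n\|^2+\frac{c-1}n\sum_{k=2}^nh(z^k)\le h(u).\tag{1}$$
The second and third terms are nonnegative, and $\gamma_{n-1}=\eta(n+c-1)/c$. ∎

**Proof of Theorem 4.3(ii).** The solution set of a continuous monotone operator is closed and convex, so $h$ has a unique minimizer $x^\star$ on $\mathcal S$. Monotonicity gives $\langle F(x^n),x^n-x^\star\rangle\ge0$. Taking $u=x^\star$ in (1) shows that $(z^n)$, and hence $(x^n)$, is bounded, and that
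$$\limsup_n\frac1n\sum_{k=1}^nh(z^k)\le h(x^\star).\tag{2}$$
By part (i), every cluster point of $(x^n)$ lies in $\mathcal S$, so $\operatorname{dist}(x^n,\mathcal S)\to0$.

For $c=2$ we have $z^k=\frac{k+1}2x^k-\frac{k-1}2x^{k-1}$. Consequently
$$\bar z^n:=\frac1n\sum_{k=1}^nz^k=\frac12x^n+\frac1{2n}\sum_{k=1}^nx^k,$$
and $\operatorname{dist}(\bar z^n,\mathcal S)\to0$ by convexity of $\mathcal S$. By (2), Jensen's inequality and lower semicontinuity, every cluster point of $(\bar z^n)$ has $h$-value at most $h(x^\star)$. Hence $\bar z^n\to x^\star$.

This says that $S_n:=\sum_{k=1}^n(z^k-x^\star)=o(n)$. Summation by parts gives
$$A_n(x^n-x^\star)=nS_n-\sum_{k<n}S_k=o(n^2),$$
and $A_n=n(n+1)/2$. ∎

**Proof of Corollary 4.4.** By part (i), $\eta n\langle F(x^n),x^n-u\rangle-\frac12\|u-z^0\|^2\le0$ for all $u$. Maximizing over $u$ gives the first inequality below, and monotonicity gives the second:
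$$\tfrac{\eta n}2\|F(x^n)\|_*^2\le\langle F(x^n),z^0-x^n\rangle\le\langle F(x^n),z^0-x^\star\rangle.$$
Thus $\|F(x^n)\|_*\le2\|x^\star-z^0\|/(\eta n)$. ∎

**Proof of Corollary 4.5.** The first bound follows from $h\le N\log d$. The set $\mathcal X$ has diameter at most $D=2\sqrt N$. The second bound follows because $\|x^n-y^{n-1}\|\le D/n$ and $\operatorname{Gap}$ is $(G+LD)$-Lipschitz. ∎

**Remark A.3 (Selection fails for $c=1$).** On $[0,1]^2$, take $F(x)=(-x_2,1+x_1)$ and the binary entropy in each coordinate, so that $\nabla h^*$ applies the logistic function $\sigma$. Then $\mathcal S=[0,1]\times\{0\}$, on which $h$ is minimized at $(\frac12,0)$. For $k\ge1$ we have $(k+1)y_2^k\ge z_2^1>0$. Hence $z_1^{k+1}\ge\sigma(\eta z_2^1)$, and $\liminf_n x_1^n>\frac12$.

**Remark A.4 (The wrapper without extrapolation).** Suppose $F$ is cocoercive, meaning $\langle F(x)-F(x'),x-x'\rangle\ge\|F(x)-F(x')\|_*^2/L$. Run SODA with $\alpha_k=1$ and the wrapper's own choices $\bar\lambda_k=0$, $\lambda_k=1/(k+2)$ and $\gamma_k=\eta(k+2)$.

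The lemmas apply with $a_k\equiv1$, $\beta_k\equiv1/\eta$, $e^0=F(z^0)$ and $e^k=(k+1)(F(x^k)-F(x^{k-1}))$. Each error term in Lemma A.1 is at most $\eta\|e^k\|_*^2/(2\mu)$, while $M_k\ge\|e^k\|_*^2/(2L)$ for $k\ge1$. So for $\eta\le\mu/L$,
$$\langle F(x^n),x^n-u\rangle\le\frac1{n+1}\Big(\frac{h(u)}\eta+\frac{\eta\|F(z^0)\|_*^2}{2\mu}\Big).$$

## Appendix B: Dual averaging

For the game $\min_\pi\max_q\pi^\top Bq$, the operator is $F(\pi,q)=(Bq,-B^\top\pi)$. We index rows by $i\in\{-1,1\}$ and columns by $l\in\{-1,0,1\}$.

### B.1 Lower bound

**Lemma B.1 (Bias).** *Every dual method has $\mathcal E_k\ge1/(5\max\{1,\Gamma_k\})$.*

*Proof.* Take $B_{il}=-\delta i$ with $\delta=1/\max\{1,\Gamma_k\}$. The gap at time $k$ is $\delta(1-\tanh(\delta\Gamma_k))$, which is at least $\delta(1-\tanh1)\ge\delta/5$. ∎

**Lemma B.2 (Overshoot).** *Let $J\ge2$, and let $(s_k)_{k>J}$ be nonincreasing with*
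$$s_k\ge\sqrt{\log k/k},\qquad\Gamma_k\ge\Lambda ks_k\qquad(k>J).$$
*Then $\mathcal E_t\ge s_t/6$ for infinitely many $t$.*

*Proof.* We build a game in which the row player crosses a threshold shortly before time $t$, while the column player's delayed average has not yet crossed it.

*Choice of time.* Put $\chi_k=1$ for $k\le J$ and $\chi_k=k^{-4}$ for $k>J$. Define
$$\zeta_k=2\bar\eta^2(1+\bar\eta)k^2\chi_k,\qquad K=\prod_{k\ge0}(1+\zeta_k)<\infty.$$
Since $\Gamma_k/\sqrt k\to\infty$ and $\Gamma_0=0$, infinitely many $t>J$ satisfy
$$\Gamma_j\le\Gamma_t\sqrt{j/t}\qquad(0\le j\le t).\tag{3}$$
Fix such a $t$ with $\log t\ge K$, and put $\delta=1/\Gamma_t\le1$. Then
$$K\delta\le\frac K{\Lambda ts_t}\le\frac{Ks_t}{\Lambda\log t}\le\frac{s_t}2.\tag{4}$$
Since $\Gamma_t\le\bar\eta t$, we have $s_t\le1/30$. Hence $\rho:=\tanh1-s_t$ lies in $(0,1)$.

*The game.* Let
$$B_{il}=-\delta i+il-\rho|l|.$$
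Write $v_k=\pi_1^k-\pi_{-1}^k$ and $r_k=q_1^k-q_{-1}^k$. Then (DA) reads
$$v_k=\tanh\Big(\delta\Gamma_k-\sum_{j<k}w_{k,j}r_j\Big),\qquad
q_l^k\propto e^{\,lb_k-\rho\Gamma_k|l|},\qquad b_k=\sum_{j<k}w_{k,j}v_j.$$
The quantity $R_k=(\bar\eta/\delta)\sum_{j<k}|r_j|$ is nondecreasing, and
$$|v_j-\tanh(\delta\Gamma_j)|\le\delta R_k\qquad(j\le k).\tag{5}$$

*The column player lags.* We claim that
$$J<k\le t\ \text{ and }\ R_k\le K\quad\Longrightarrow\quad\rho\Gamma_k-|b_k|\ge4\log k.\tag{6}$$
For $j<k$, (3) gives $\delta\Gamma_j\le\sqrt{j/k}\le1-\frac{k-j}{2k}$. Since $\tanh'\ge2/5$ on $[0,1]$, (4) and (5) yield
$$|v_j|\le\tanh1-\frac{k-j}{5k}+\frac{s_t}2.$$
Draw $j$ with probability $w_{k,j}/\Gamma_k$. Then $\Pr(k-j\le\tau)\le\tau\bar\eta/\Gamma_k$ for all $\tau\ge0$, so $\mathbb E[k-j]\ge\Gamma_k/(2\bar\eta)$. Therefore
$$\frac{|b_k|}{\Gamma_k}\le\tanh1-\frac{\Gamma_k}{10\bar\eta k}+\frac{s_t}2\le\rho-3s_k+\frac32s_t\le\rho-s_k.$$
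Now (6) follows from $\Gamma_ks_k\ge\Lambda ks_k^2\ge4\log k$.

*The feedback stays small.* We show by induction that $1+R_k\le\prod_{j<k}(1+\zeta_j)$ for $k\le t$. This holds for $k=0$. Suppose it holds for some $k<t$, so that $R_k\le K$.

If $k\le J$, then $|r_k|\le\tanh|b_k|\le|b_k|$. If $k>J$, then (6) gives
$$|r_k|\le2e^{-\rho\Gamma_k}\sinh|b_k|\le2|b_k|e^{|b_k|-\rho\Gamma_k}\le2k^{-4}|b_k|.$$
In both cases $|r_k|\le2\chi_k|b_k|$. By (5) and $\Gamma_j\le\bar\eta k$, we also have $|b_k|\le\bar\eta k\,\delta(\bar\eta k+R_k)$. Hence
$$R_{k+1}-R_k\le2\bar\eta^2k\chi_k(\bar\eta k+R_k)\le\zeta_k(1+R_k),$$
which completes the induction.

*The gap at time $t$.* We have $R_t\le K$ and $\delta\Gamma_t=1$, so (4) and (5) give $v_t\ge\rho+s_t/2$. Column $1$ is therefore a best response, and it beats column $0$ by $v_t-\rho\ge s_t/2$. By (6), column $0$ has the largest probability, so $q_0^t\ge1/3$. The column player gains at least $s_t/6$ by deviating. ∎

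**Proof of Theorem 4.6(i) and (ii).** If $\Gamma_k<\Lambda\sqrt{k\log k}$ infinitely often, Lemma B.1 proves (i). Otherwise Lemma B.2 applies with $s_k=\sqrt{\log k/k}$ and gives a stronger bound. For (ii), apply Lemma B.2 with $s_k$ equal to a small positive constant and $J$ large. ∎

### B.2 Matching exponent

**Proof of Theorem 4.6(iii).** We run the regularized extragradient step of Cen et al. (2021) and lower the regularization slowly. Implied constants are absolute, and $L=3$.

Let $\eta=1/6$ and start from $\theta=0$. In phase $i=1,2,\dots$, put $\kappa=\eta/i$ and repeat the following step $N_i=\lceil Ci\log(i+1)\rceil$ times, where $C$ is a large constant:
$$x=\nabla h^*(\theta),\qquad y=\nabla h^*\big((1-\kappa)\theta-\eta F(x)\big),\qquad\theta^+=(1-\kappa)\theta-\eta F(y).$$
Listing the points $x$ and $y$ in order gives a dual method with $\bar\eta=\eta$.

Let $W(u,\theta)=h(u)+h^*(\theta)-\langle\theta,u\rangle$. This function is $O(1)$-Lipschitz in $\theta$, and strong convexity gives
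$$W(u,\theta)\ge\tfrac12\|u-\nabla h^*(\theta)\|^2,\qquad W(\nabla h^*(\theta'),\theta)\le\tfrac12\|\theta-\theta'\|_*^2.$$
By Brouwer's theorem there is a point $u_i=\nabla h^*(\theta_i)$ with $\theta_i=-iF(u_i)$. It satisfies $\operatorname{Gap}(u_i)\le\max h/i$.

*Within a phase.* We have
$$\theta^+-(1-\kappa)\theta-\kappa\theta_i=-\eta\big(F(y)-F(u_i)\big).\tag{7}$$
Pairing (7) with $y-u_i$ and using monotonicity gives
$$W(u_i,\theta^+)\le(1-\kappa)W(u_i,\theta)+W(y,\theta^+)-(1-\kappa)W(y,\theta).$$
Here $W(y,\theta^+)\le\frac18\|y-x\|^2$ and $(1-\kappa)W(y,\theta)\ge\frac5{12}\|y-x\|^2$. Thus
$$W(u_i,\theta^+)+\tfrac14\|y-x\|^2\le(1-\kappa)W(u_i,\theta).\tag{8}$$
In particular, both $x$ and $y$ are within $O(\sqrt{W(u_i,\theta)})$ of $u_i$.

Throughout phase $i$ we have $\|\theta\|_*\le i\max\|F\|_*$. Unrolling (7) and (8) shows that, for $C$ large, the phase ends with
$$\|\theta-\theta_i\|_*=O\big(iN_i(1-\kappa)^{N_i/2}\big)=O(i^{-2}).\tag{9}$$

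*Between phases.* Let $i\ge2$ and $\omega=\|u_{i+1}-u_i\|$. Monotonicity and $\theta_i\in\partial h(u_i)$ give
$$
\begin{aligned}
\omega^2&\le W(u_{i+1},\theta_i)+W(u_i,\theta_{i+1})=\langle\theta_{i+1}-\theta_i,u_{i+1}-u_i\rangle\\
&\le\frac{\langle\theta_i,u_{i+1}-u_i\rangle}i\le\frac{h(u_{i+1})-h(u_i)}i .
\end{aligned}
$$
The function $\tau\log\tau$ is $O(\log i)$-Lipschitz on $[1/i,1]$ and has size $O(\log i/i)$ on $[0,1/i]$. So the last numerator is $O((\omega+1/i)\log i)$. It follows that $\omega=O(\log i/i)$ and $W(u_{i+1},\theta_i)=O(\log^2i/i^2)$.

By (9), phase $i+1$ starts with $W(u_{i+1},\theta)=O(\log^2i/i^2)$. By (8), all its iterates are within $O(\log i/i)$ of $u_{i+1}$, and hence have gap $O(\log i/i)$. Their indices satisfy $k=\Theta(i^2\log i)$, which gives $\mathcal E_k=O(k^{-1/2}\log^{3/2}k)$. ∎
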